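\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Rp}{\mathcal R_N^{\mathrm{pts}}}
\newcommand{\Rd}{\mathcal R_N^{\mathrm{dgm}}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Parametric-Rate Density Estimation for Persistent Homology}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
The density of an expected persistence diagram is usually estimated by smoothing $N$ observed diagrams, at a nonparametric rate that depends on an assumed degree of smoothness. We determine how well it can be estimated for Vietoris--Rips diagrams of i.i.d.\ point clouds in $\R^d$, assuming only that the sampling density is bounded. The minimax rate in the supremum norm is $N^{-1/2}$ for $d\ge3$ and $N^{-1/2}(\log N)^{1/4}$ for $d=2$. It is attained by a Haar wavelet estimator that recombines points from different clouds, and for $d\ge3$ this estimator satisfies a functional central limit theorem. Access to the points is necessary: every estimator that sees only the diagrams has worst-case risk of order at least $(\log N/N)^{(d-1)/(2d)}$, which in the plane is sharp up to logarithms. The upper bounds rest on a regularity theorem. However rough the sampling density is, the persistence density is H\"older of every order below $(d-1)/2$, and this threshold is optimal.

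\paragraph{Keywords:} Expected persistence diagrams; minimax rates; wavelets; $U$-statistics; spherical averages.

\section{Introduction}
Persistent homology summarizes a point cloud by a \emph{persistence diagram}, which records the scales at which holes appear and are filled. For a random cloud, the basic description of this summary is the \emph{expected persistence diagram}. Its Lebesgue density shows where topological features occur, and it determines the mean of every linear descriptor, including Betti curves and persistence images.

In this paper, we find the optimal rate for estimating this density from $N$ clouds, each consisting of $n$ independent points drawn from an unknown bounded density on $\R^d$. We show that the persistence density is automatically smooth, of an order that grows with $d$. We then show that for $d\ge3$ it can be estimated uniformly, up to the diagonal, at the parametric rate $N^{-1/2}$. The plane is a critical case, where the rate is slower by exactly $(\log N)^{1/4}$. Finally, we prove that reducing each cloud to its diagram before estimating loses a power of $N$, whatever is done afterwards. In the plane, this reduction squares the required sample size, up to logarithms.

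Our starting point is the work of H\"aberle, Bravi, and Monod (2023). They construct a Haar wavelet density estimator from $N$ diagrams that attains the minimax rate of Divol and Lacombe (2021) for an optimal partial transport loss. That loss does not control the values of the density. For stronger losses, Chazal and Divol (2019) study kernel estimators, after proving that the density exists. Wu, Kim, and Rinaldo (2023) prove boundedness results and obtain the supremum norm rate $N^{-\theta/(2\theta+2)}$, up to logarithms, under assumed smoothness of order $\theta$. They show that it is optimal over abstract laws of diagrams. Recent work on testing and regression likewise takes diagrams as the data and assumes smoothness (Han, Kim, and Kim, 2026; Pegoraro and Beraha, 2026). Such assumptions are often justified by Theorem 3.5 of Chazal and Divol (2019), which asserts that the persistence density is as smooth as the sampling density. We show in Section \ref{sec:ex} that this assertion fails at high orders.

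Several of our tools come from elsewhere. Averaging over subsamples is established practice in topological data analysis (Chazal et al., 2015; Cao and Monod, 2022). That $U$-statistics can estimate densities of functions of several observations at the parametric rate, under smoothness hypotheses, is due to Frees (1994) and was developed by Gin\'e and Mason (2007); see also Cattaneo, Feng, and Underwood (2022). The use of Fourier decay of spheres to regularize a single distance goes back to Falconer (1985) and Mattila and Sj\"olin (1999). Lower bounds by random high-frequency perturbations follow the idea of Bickel and Ritov (1988). To our knowledge, the regularity theorems, the minimax rates, and the separation between points and diagrams are new.

Section \ref{sec:pre} collects background. Section \ref{sec:main} states the main theorem and proves, in turn, regularity, the upper bounds, and the lower bounds. Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} discusses what remains open.

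\section{Preliminaries}\label{sec:pre}
We fix a coefficient field, a homological degree $k\ge1$, a dimension $d\ge2$, a cloud size $n\ge2k+2$, and numbers $L,R>0$. We set
\[
\gamma=\frac{d-1}2,\qquad \Delta=\{(s,t):0\le s\le t\le R\}.
\]
The notation $A\lesssim B$ means $A\le Cn^CB$, where $C$ depends only on $d,k,L,R$ and on any H\"older exponent in use. Thus all our upper bounds are polynomial in $n$.

\subsection{Persistent Homology}
Give each edge $e$ of the complete graph on $\{1,\dots,n\}$ a weight $\ell_e\ge0$. The clique complexes of the graphs $\{e:\ell_e\le t\}$ form a filtration. We regard its degree-$k$ diagram as a sum of Dirac masses at birth--death pairs $(s,t)$ with $s<t$. For $x\in(\R^d)^n$ and $e=\{i<j\}$, write $x_e=x_i-x_j$. The weights $\ell_e=|x_e|$ give the \emph{Vietoris--Rips diagram} $D(x)$.

Given thresholds $s\le t$, the \emph{state} $\omega_e$ of an edge is $0$, $1$, or $2$ according as $\ell_e\le s$, $s<\ell_e\le t$, or $\ell_e>t$. We use four standard facts.
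\begin{itemize}
\item[(P1)] The diagram has at most $M=\binom n{k+1}$ points, and their coordinates are edge weights.
\item[(P2)] Changing all weights by at most $\varepsilon$ moves the diagram by at most $\varepsilon$ in the bottleneck distance (Cohen-Steiner, Edelsbrunner, and Harer, 2007).
\item[(P3)] The mass of $[0,s]\times(t,\infty)$ is a persistent Betti number. It is therefore a function $\Phi(\omega)\in[0,M]$ of the states.
\item[(P4)] If the weights are distinct and $s=\ell_e<\ell_{e'}=t$, the multiplicity of $(s,t)$ is a function $\Phi_{e,e'}(\omega)\in[0,M]$ of the states of the other edges. It vanishes if $e'$ is \emph{dominated} at scale $t$, meaning that some common neighbor of its endpoints is adjacent to all other common neighbors. Indeed, the link of $e'$ is then a cone, so inserting $e'$ is a homotopy equivalence (Boissonnat and Pritam, 2020).
\end{itemize}
The following observation reduces integrals over clouds to integrals of products.

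\begin{lemma}[Separation of variables]\label{lem:sep}
Let $V$ be a set of at most four vertices. Fix the points outside $V$, and for each edge fix two thresholds and a shift $z_e\in\R^d$. Use the weights $|x_e+z_e|$. Every $[-1,1]$-valued function of the states of the edges not contained in $V$ is a sum of $O(n^{4(d+1)})$ products $\prod_{i\in V}u_i(x_i)$ with $|u_i|\le1$.
\end{lemma}
\begin{proof}
The states of the edges from $i\in V$ to the complement of $V$ are determined by the membership of $x_i$ in at most $2n$ balls. Balls have VC dimension $d+1$, so there are $O(n^{d+1})$ membership patterns. Sum over one pattern for each $i\in V$.
\end{proof}

\subsection{Wavelets}
Divide $[0,R]^2$ into dyadic squares of side $R2^{-j}$. Their intersections with $\Delta$ give a partition $\cQ_j$ into squares and half-squares, with boundaries assigned consistently. The \emph{Haar projection} at level $j$ of a measure $\mu$ equals $\mu(Q)/|Q|$ on each $Q\in\cQ_j$. It is the truncated Haar series of the sum of $\mu$ and its reflection in the diagonal.

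On $\R^d$ we use a Littlewood--Paley family $\varphi_\lambda$, $\lambda\in\{1,2,4,\dots\}$. These are Schwartz functions with $\sum_\lambda\widehat\varphi_\lambda=1$, where $\widehat\varphi_1$ is supported in $\{|\xi|\le2\}$. For $\lambda\ge2$, the $\widehat\varphi_\lambda$ are dilates of one function and are supported in $\{\lambda/2\le|\xi|\le2\lambda\}$. Let $B_r$ be the centered ball of radius $r$. The Fourier transform of the indicator $\chi_{B_1}$, and each of its derivatives, is $O((1+|\xi|)^{-\gamma-1})$. For surface measure on the unit sphere the corresponding bound is $O((1+|\xi|)^{-\gamma})$ (Stein, 1993, Chapter VIII).

\section{Minimax Estimation from Points and from Diagrams}\label{sec:main}

\subsection{Framework}
Let $\cP_L$ be the set of all probability densities on $\R^d$ bounded by $L$. For $X_1,\dots,X_n$ i.i.d.\ with density $p\in\cP_L$, let $f_p$ be the density of $\E[D(X)]$ on $\Delta$. Theorem \ref{thm:reg} provides a continuous version. We observe $N\ge3$ independent clouds distributed as $X$.

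\begin{definition}[Minimax risks]
The \emph{point risk} is
\[
\Rp=\inf_{\hat f}\sup_{p\in\cP_L}\E\sup_\Delta|\hat f-f_p|,
\]
where $\hat f$ ranges over estimators based on the $N$ clouds. The \emph{diagram risk} $\Rd$ is the same infimum restricted to functions of their $N$ diagrams.
\end{definition}

\begin{theorem}[Minimax rates]\label{thm:main}
As $N\to\infty$, with constants depending on $d,k,n,L,R$,
\[
\Rp\asymp\begin{cases}N^{-1/2}(\log N)^{1/4}&\text{if }d=2,\\ N^{-1/2}&\text{if }d\ge3,\end{cases}
\qquad\text{whereas}\qquad
\Rd\ge c\Big(\frac{\log N}N\Big)^{\frac12-\frac1{2d}}.
\]
For $d=2$, we also have $\Rd\le CN^{-1/4}(\log N)^2$.
\end{theorem}

This is the combination of Theorem \ref{thm:upper}, Corollary \ref{cor:sparse}, and Theorem \ref{thm:lower} below.

\subsection{Regularity of the Density}

\begin{theorem}[Automatic smoothness]\label{thm:reg}
Let $X_1,\dots,X_n$ be independent, with possibly different densities in $\cP_L$. Then $\E[D(X)]$ has a density $f$ on $\Delta$, and $\|f\|_{C^\theta(\Delta)}\lesssim1$ for every noninteger $\theta\in(0,\gamma)$.
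\end{theorem}

No such bound holds for $\theta>\gamma$; see Remark \ref{rem:sharp}. The proof perturbs the edges independently and studies the resulting kernels
\[
K_{r,\varepsilon}(z)=\mathbb P(|z+\varepsilon Z|\le r),\qquad Z\text{ standard Gaussian in }\R^d.
\]

\begin{lemma}\label{lem:atoms}
Let $a$ be a derivative of $K_{r,\varepsilon}$ of order $j\ge0$ in $(r,\varepsilon)$, where $0\le r\le R$ and $0<\varepsilon\le1$. Then $a=\sum_\lambda\lambda^ja^\lambda$, where, with constants depending only on $d,j,R$,
\[
\|a^\lambda\|_\infty\le C,\qquad\|a^\lambda\|_1\le C\lambda^{-1},\qquad
\|\widehat{a^\lambda}\|_\infty\le C\lambda^{-\gamma-1}\mathrm e^{-c\varepsilon^2\lambda^2},\qquad
\|\widehat{a^\lambda}\|_1\le C\lambda^\gamma.
\]
\end{lemma}
\begin{proof}
Take $a^\lambda=\lambda^{-j}a*\varphi_\lambda$. First consider $\varepsilon=0$ and derivatives in $r$ only. Put
\[
b_r(z)=\chi_{B_r}*\varphi_\lambda(z)=r^d\int_{B_1}\varphi_\lambda(z-ry)\,dy,\qquad
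\widehat b_r(\xi)=r^d\widehat\chi_{B_1}(r\xi)\widehat\varphi_\lambda(\xi).
\]
Differentiating either formula $j$ times produces a factor of order
\[
\sum_{i\le\min(j,d)}r^{d-i}\lambda^{j-i}\le C\lambda^{j-d}(1+r\lambda)^d.
\]
It multiplies $O(\lambda^d(1+r\lambda)^{-d})$ in the first formula and $O((1+r\lambda)^{-\gamma-1})$ in the second. Since $d=2\gamma+1$, this gives the first and third bounds. The fourth follows from the third and the size of the support.

For $j\ge1$, the second bound follows by differentiating $\partial_rb_r(z)=r^{d-1}\int_{S^{d-1}}\varphi_\lambda(z-ru)\,du$. For $j=0$, it holds because $\chi_{B_r}$ has bounded variation and $\int\varphi_\lambda=0$ when $\lambda\ge2$.

Finally, $\partial_\varepsilon^iK_{r,\varepsilon}*\varphi_\lambda(z)=\E[(Z\cdot\nabla)^ib_r(z+\varepsilon Z)]$. Each gradient costs $C\lambda$ in $L^1$ and $L^\infty$, since $b_r$ is band-limited. On the Fourier side, use $|\partial_\varepsilon^i\mathrm e^{-\varepsilon^2|\xi|^2/2}|\le C|\xi|^i\mathrm e^{-\varepsilon^2|\xi|^2/4}$.
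\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Use the weights $|X_e+\varepsilon Z_e|$, with independent standard Gaussians $Z_e$. Given $X$, the states are independent, and $\omega_e$ has law
\begin{equation}\label{eq:law}
\delta_2+K_{t,\varepsilon}(X_e)(\delta_1-\delta_2)+K_{s,\varepsilon}(X_e)(\delta_0-\delta_1).
\end{equation}
Hence $\E\Phi(\omega)$ is smooth for $0\le s\le t$ and $\varepsilon>0$. By (P3), the perturbed expected diagram has density $f_\varepsilon=-\partial_s\partial_t\E\Phi(\omega)$. We will show that each derivative in $(s,t,\varepsilon)$ of order $q\le\lceil\theta\rceil$ satisfies
\begin{equation}\label{eq:der}
|\partial^qf_\varepsilon|\lesssim1+\varepsilon^{\theta-q}\qquad\text{on }\Delta\times(0,1].
\end{equation}

\paragraph{Step 1 (Expansion).}
By the Leibniz rule, $\partial^qf_\varepsilon$ is a signed sum of $O(n^{2q+4})$ terms of the form $\E[\Phi(\omega)\prod_{e\in E}a_e(X_e)]$. Here the edges of $E$ have prescribed states, and the other edges keep their random states. Each $a_e$ is a derivative of $K_{s,\varepsilon}$ or $K_{t,\varepsilon}$ of order $j_e\ge1$, with $\sum j_e=q+2$. Since $\partial_s\partial_t$ annihilates \eqref{eq:law}, we have $|E|\ge2$.

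Expand each $a_e$ by Lemma \ref{lem:atoms}; the series converge absolutely and uniformly for $\varepsilon>0$. Fix frequencies $(\lambda_e)_{e\in E}$, and let $e_1,e_2$ carry the two largest, $\lambda_1\ge\lambda_2$. We claim that
\begin{equation}\label{eq:key}
\Big|\E\Big[\Phi(\omega)\prod_{e\in E}a_e^{\lambda_e}(X_e)\Big]\Big|\lesssim\lambda_1^{-\gamma-1}\mathrm e^{-c\varepsilon^2\lambda_1^2}\,\lambda_2^{-1}.
\end{equation}

\paragraph{Step 2 (Proof of the claim).}
Suppose that $e_1,e_2$ are disjoint. Condition on the $Z_e$ and on all points except the endpoints of $e_1$. Every other kernel is bounded and involves at most one of these endpoints. Lemma \ref{lem:sep} reduces the conditional expectation to $a_{e_2}^{\lambda_2}(X_{e_2})$ times a combination of integrals
\[
\iint a_{e_1}^{\lambda_1}(x-y)v_1(x)v_2(y)\,dx\,dy,\qquad\|v_i\|_2^2\le L,
\]
with coefficients of total size $\lesssim1$. Plancherel's theorem and $\E|a_{e_2}^{\lambda_2}(X_{e_2})|\le CL/\lambda_2$ give \eqref{eq:key}.

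Otherwise, $e_1,e_2$ lie in a triangle with a third edge $e_3$. If $e_3\in E$, it carries a kernel at a single frequency. If not, sum over its three states using \eqref{eq:law}. It then carries a combination of $1$, $K_{s,\varepsilon}$, and $K_{t,\varepsilon}$, and we expand the last two by Lemma \ref{lem:atoms} with $j=0$. Condition on the remaining $Z_e$ and the points outside the triangle, and apply Lemma \ref{lem:sep}. The resulting integrals satisfy
\begin{equation}\label{eq:tri}
\Big|\iiint a(x-y)b(x-z)c(y-z)v_1(x)v_2(y)v_3(z)\Big|\le L^2\|\widehat a\|_\infty\|\widehat b\|_\infty\|\widehat c\|_1,
\end{equation}
where each $|v_i|$ is bounded by a density in $\cP_L$. To see this, write $c$ as a Fourier integral, absorb the exponentials into $v_2,v_3$, and apply Cauchy--Schwarz in $x$ and Plancherel. If $c=1$, the last factor is omitted.

Any of the three edges may play the role of $c$. If $e_3$ has frequency $\nu$, give this role to $e_3$ when $\nu\le\lambda_2$ and to $e_2$ otherwise. Apart from the factor $\|\widehat{a_{e_1}^{\lambda_1}}\|_\infty$, the total is at most a constant times
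\[
\lambda_2^{-\gamma-1}+\sum_{\nu\le\lambda_2}\lambda_2^{-\gamma-1}\nu^\gamma+\sum_{\nu>\lambda_2}\lambda_2^\gamma\nu^{-\gamma-1}\le C\lambda_2^{-1}.
\]
This proves \eqref{eq:key}.

\paragraph{Step 3 (Removing the perturbation).}
We have $\lambda_2^{-1}\prod_e\lambda_e^{j_e}\le\lambda_1^{q+1}$, and at most $(1+\log_2\lambda_1)^{q+2}$ frequency tuples have maximum $\lambda_1$. As $\theta<\gamma$, it follows that $|\partial^qf_\varepsilon|\lesssim\sum_\lambda\lambda^{q-\theta}\mathrm e^{-c\varepsilon^2\lambda^2}$. This gives \eqref{eq:der}.

Let $\eta=\theta-\lfloor\theta\rfloor$. Every derivative of $f_\varepsilon$ in $(s,t)$ of order at most $\lfloor\theta\rfloor$ has gradient $\lesssim\varepsilon^{\eta-1}$ in $(s,t,\varepsilon)$. It therefore converges uniformly as $\varepsilon\to0$. To compare its limits at two points at distance $h\le1$, move up to $\varepsilon=h$, across, and down. The difference is $\lesssim h^\eta$. Thus $f=\lim f_\varepsilon$ has the required norm.

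By (P1), (P2), and dominated convergence, $f$ is the density of $\E[D(X)]$ in the interior of $\Delta$. There is no mass on $s=0$ or on the diagonal. Applying the argument with $R+1$ deals with the side $t=R$.
\end{proof}

\paragraph{The Planar Case.}
The exact planar rates require the endpoint exponent $1/2$, as well as a bound on mixed differences.

\begin{theorem}[Planar regularity]\label{thm:plane}
Let $d=2$, $p\in\cP_L$, and $f=f_p$. Then $f(0,t)=0$ and $\|f\|_{C^{1/2}(\Delta)}\lesssim1$. Moreover, for every rectangle $[s_0,s_0+h]\times[t_0,t_0+h']\subset\Delta$,
\[
|f(s_0+h,t_0+h')-f(s_0+h,t_0)-f(s_0,t_0+h')+f(s_0,t_0)|\lesssim\sqrt{hh'}\,\log\Big(2+\frac1{hh'}\Big).
\]
\end{theorem}

We need an estimate for integrals over circular arcs. Write $u_\alpha=(\cos\alpha,\sin\alpha)$ and $A_{r,I}v(x)=r\int_Iv(x+ru_\alpha)\,d\alpha$.

\begin{lemma}\label{lem:arc}
For every arc $I$ and all $r,r'\in[0,R]$,
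\[
\int_0^{2\pi}\|(A_{r,I+\rho}-A_{r',I+\rho})v\|_2^2\,d\rho\le C\,|I|\,|r-r'|\,\|v\|_2^2.
\]
\end{lemma}
\begin{proof}
For $g\in\{1,\cos\}$ and $y\ge0$, we have
\[
\int_0^{2\pi}\Big|\int_{I+\rho}g(\alpha)\mathrm e^{\mathrm iy\cos\alpha}\,d\alpha\Big|^2d\rho\le\frac{C|I|}{1+y}.
\]
This is trivial for $y\le1$. For $y>1$, apply Parseval's identity to the convolution. At frequencies $|j|\le y/2$, the Fourier coefficients of $g\mathrm e^{\mathrm iy\cos}$ are $O(y^{-1/2})$ by van der Corput's lemma, and those of $\chi_I$ have square sum $O(|I|)$. At the other frequencies, the squared coefficients of $\chi_I$ are at most $C\min(|I|^2,j^{-2})\le C|I|/y$, and those of $g\mathrm e^{\mathrm iy\cos}$ have bounded sum.

Consequently, the Fourier multiplier of $A_{r,I+\rho}$ at $\xi$ has squared $L^2(d\rho)$ norm at most $C|I|/|\xi|$. Its $r$-derivative has squared norm at most $C|I|(1+|\xi|)$. Use the first bound when $|\xi|\ge1/|r-r'|$ and the second otherwise, and conclude by Plancherel.
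\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
We write $f$ in polar coordinates and estimate separately the effects of changing states and of moving points.

\paragraph{Step 1 (A formula for the density).}
For an ordered pair of distinct edges, label $e=\{1,2\}$ and $e'=\{3,4\}$, and put
\[
x_1=x,\qquad x_2=x+su_\alpha,\qquad x_3=x+w,\qquad x_4=x+w+tu_\beta.
\]
If the edges are adjacent, their common vertex has both labels $1$ and $3$, we set $w=0$, and integration in $w$ is omitted. By (P4), $f$ is the sum over these pairs of
\begin{equation}\label{eq:polar}
f_{e,e'}(s,t)=st\int\Phi_{e,e'}(\omega)\prod_{\text{vertices }i}p(x_i)\;dx\,dw\,d\alpha\,d\beta\,dx_{\mathrm{out}},
\end{equation}
where $x_{\mathrm{out}}$ lists the remaining points. This vanishes at $s=0$, and it suffices to prove the estimates for $f_{e,e'}$. Call the other edges among the labeled vertices \emph{inner}, and call the edges with an unlabeled endpoint \emph{outer}.

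In the adjacent case, the only inner edge is $\{2,4\}$. Its state is at most $1$ when $\cos(\alpha-\beta)\ge s/2t$, and is $0$ when $\cos(\alpha-\beta)\ge t/2s$. We declare its state to be $0$ also whenever $|\alpha-\beta|\le\pi/18$. The angles at which its state changes then become Lipschitz functions of $s/t\in[0,1]$.

This convention leaves \eqref{eq:polar} unchanged. It only turns state $1$ into state $0$, and only when $s\le2t/3$. In that case, the point of the lens $(x_1+B_t)\cap(x_4+B_t)$ farthest from $x_2$ is a corner, because neither bounding arc contains the point of its circle farthest from $x_2$. The squared distance to a corner is at most $s^2+t^2-2st\cos(7\pi/18)\le t^2$. Thus vertex $2$ dominates $e'$, and $\Phi_{e,e'}=0$ under both conventions.

\paragraph{Step 2 (Changing the states).}
Define $F(\sigma,\tau;s,t)$ by \eqref{eq:polar} with two changes. The inner states are computed with both radii and thresholds equal to $(\sigma,\tau)$. The outer states are computed with thresholds $(\sigma,\tau)$ at the actual positions, which have radii $(s,t)$. Then $f_{e,e'}(s,t)=F(s,t;s,t)$.

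Let $\sigma,s\in\{s_0,s_0+h\}$ and $\tau,t\in\{t_0,t_0+h'\}$, and denote the corresponding differences by $\delta_\sigma,\delta_s,\delta_\tau,\delta_t$. We allow $h=0$ or $h'=0$, and may assume $t_0>0$. By telescoping, it suffices to bound these four differences of $F$ and the mixed differences $\delta_\sigma\delta_\tau F$, $\delta_\sigma\delta_tF$, $\delta_s\delta_\tau F$, $\delta_s\delta_tF$.

Let $S_\sigma$ and $S_\tau$ be the sets of $(w,\alpha,\beta)$ on which the step in $\sigma$, respectively $\tau$, changes an inner state. In the disjoint case they confine $w$ to boundedly many annuli, and have measures $O(h)$ and $O(h')$. In the adjacent case their measures are $O(h/t_0)$ and $O(\min(1,h'/t_0))$, by Step 1. Since $s\le t_0$ and $t\le t_0+h'$, in both cases
\begin{equation}\label{eq:sets}
s|S_\sigma|\le Ch,\qquad t|S_\tau|\le Ch'.
\end{equation}
An outer edge changes state only if an unlabeled endpoint lies in an annulus of width $h$, respectively $h'$. Hence $|\delta_\sigma F|\lesssim h$ and $|\delta_\tau F|\lesssim h'$. It follows that $|\delta_\sigma\delta_\tau F|\lesssim\min(h,h')\le\sqrt{hh'}$.

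\paragraph{Step 3 (Moving one point).}
Fix $x_{\mathrm{out}}$, sum over the inner states, and apply Lemma \ref{lem:sep}. This reduces $F$ to forms
\[
\Lambda_S=st\int_S\int v_1(x)v_2(x+su_\alpha)v_3(x+w)v_4(x+w+tu_\beta)\,dx\,dw\,d\alpha\,d\beta,\qquad|v_i|\le p,
\]
with $v_3$ omitted in the adjacent case. Neither $S$ nor the $v_i$ depend on $(s,t)$. The set $S$ prescribes the inner states, at one or two values of $(\sigma,\tau)$. It is invariant under simultaneous rotation of $w,u_\alpha,u_\beta$. For fixed $w$ it is a semialgebraic subset $S_w$ of the torus of bounded complexity, so its slices in either angle consist of boundedly many arcs.

For $|w|>3R$, all inner states equal $2$ and both angles range over the full circle. By Cauchy--Schwarz in $x_1$ and in $x_3$, this region contributes at most $C\prod_i\|v_i\|_2$. Lemma \ref{lem:arc} supplies a factor $\sqrt h$ if $\delta_s$ is applied and a factor $\sqrt{h'}$ if $\delta_t$ is applied. These bounds suffice for everything below, so we restrict to $|w|\le3R$.

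Fix $(w,\alpha)$ and apply Cauchy--Schwarz in $x$. Rotating $(w,\alpha)$ by $\rho$ shifts its slice by $\rho$. Lemma \ref{lem:arc}, followed by Cauchy--Schwarz in $(w,\alpha)$, therefore gives
\begin{equation}\label{eq:one}
|\delta_t\Lambda_S|\le Cs\sqrt{|S|h'}\,\min_i\|v_i\|_2.
\end{equation}
In particular, $|\delta_tF|\lesssim\sqrt{h'}$.

To bound $\delta_\sigma\delta_tF$, first change the inner states. This produces forms with $S\subset S_\sigma$, which contribute $\lesssim\sqrt{hh'}$ by \eqref{eq:sets} and \eqref{eq:one}. Then change the outer thresholds one edge at a time. Each change inserts the indicator that this edge has length in $(s_0,s_0+h]$. If the edge meets a labeled vertex $i$, then $\|v_i\|_2\le C\sqrt h$. If not, integration in $x_{\mathrm{out}}$ gives a factor $Ch$. Thus $|\delta_\sigma\delta_tF|\lesssim\sqrt{hh'}$. Exchanging the roles of the two edges gives $|\delta_sF|\lesssim\sqrt h$ and $|\delta_s\delta_\tau F|\lesssim\sqrt{hh'}$. The $C^{1/2}$ bound is now proved.

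\paragraph{Step 4 (Moving both points).}
The boundary of $S_w$ has bounded length and boundedly many components, so it meets $O(2^l)$ dyadic squares of generation $l$. Choose $l_0$ with $2^{l_0}\asymp2+1/(hh')$. Then $S_w$ is a disjoint union of $O(2^l)$ squares of each generation $l\le l_0$ and a remainder of area $O(hh')$. The remainder contributes $O(hh')$.

Rotate this decomposition together with $w$, and average over the rotation angle $\rho$; this is also valid when $w=0$. A square $I\times I'$ of generation $l$ contributes to $\delta_s\delta_t\Lambda_S$ at most
\[
C\int_0^{2\pi}\|\delta_sA_{s,I+\rho}v_2\|_2\,\|\delta_tA_{t,I'+\rho}v_4\|_2\,d\rho\le C2^{-l}\sqrt{hh'},
\]
by Lemma \ref{lem:arc}. Summing over the squares gives $|\delta_s\delta_tF|\lesssim(1+l_0)\sqrt{hh'}$.
\end{proof}

\subsection{Wavelet-Based Estimation}

\paragraph{Pooled Haar Wavelet Estimator.}
Pool the $m=nN$ observed points $Y_1,\dots,Y_m$, and average the diagrams of all their $n$-point subsets:
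\[
\hat\mu=\binom mn^{-1}\sum_{|S|=n}D(Y_S).
\]
Let $\hat f$ be the Haar projection of $\hat\mu$ at level
\[
J=\big\lfloor\log_2(N/\sqrt{\log N})\big\rfloor\quad\text{if }d=2,\qquad
J=\big\lfloor\tfrac23\log_2N\big\rfloor\quad\text{if }d\ge3.
\]
This estimator is nonnegative and requires no knowledge of $L$.

\begin{theorem}[Convergence of the pooled estimator]\label{thm:upper}
Uniformly over $p\in\cP_L$,
\[
\E\sup_\Delta|\hat f-f_p|\lesssim\begin{cases}N^{-1/2}(\log N)^{1/4}&\text{if }d=2,\\N^{-1/2}&\text{if }d\ge3.\end{cases}
\]
If $d\ge3$ and $p,n$ are fixed, then $\sqrt N(\hat f-f_p)$ converges in distribution in $\ell^\infty(\Delta)$ to a continuous centered Gaussian field. Its covariance at $z,z'$ is $n\operatorname{Cov}(\zeta_z(X_1),\zeta_{z'}(X_1))$, with $\zeta_z$ as in Lemma \ref{lem:cond}.
\end{theorem}

\begin{remark}[Computation and transport loss]
By (P1), replacing the average in $\hat\mu$ by an average over $B$ random subsets adds an expected uniform error $\lesssim4^JB^{-1/2}$. Polynomially many diagrams therefore suffice. Also, sending excess mass to the diagonal bounds the partial transport cost $\mathrm{OT}_q^q$ between two densities on $\Delta$ by a constant times their uniform distance. Hence the same rates hold on $\Delta$ for this loss, for every finite $q\ge1$.
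\end{remark}

For a cell $Q$, put $H_Q=D(X)(Q)/|Q|$ and $\zeta_Q(x)=\E[H_Q\mid X_1=x]$. The reason for the parametric rate is that a single point has bounded influence on $H_Q$, however small the cell.

\begin{lemma}\label{lem:cond}
If $Q$ has side $h$ and $T$ is a set of at most five indices, then
\begin{equation}\label{eq:cond}
\E[H_Q\mid X_T]\lesssim h^{-\max(|T|-1,0)}.
\end{equation}
For any two cells, $\|\zeta_Q-\zeta_{Q'}\|_{L^2(p)}\lesssim\operatorname{diam}(Q\cup Q')^{1/6}$. In particular, as $Q$ shrinks to $z$, the functions $\zeta_Q$ converge in $L^2(p)$ to a limit $\zeta_z$ that is H\"older in $z$.
\end{lemma}
\begin{proof}
Let $I\times I'$ be the square defining $Q$. By (P1),
\[
H_Q\le2Mh^{-2}\sum_{e\ne e'}\mathbf 1\{|X_e|\in I,\ |X_{e'}|\in I'\}.
\]
An annulus of width $h$ and outer radius at most $R$ has probability $O(h)$. Two distinct edges form a forest, so for $|T|\le1$ we can integrate out two free leaves in turn and gain $h^2$. For $|T|=2$, at least one of the two edges has a free endpoint, and we gain $h$. For $|T|\ge3$, the trivial bound suffices.

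Let $v=\operatorname{sign}(\zeta_Q-\zeta_{Q'})$. The function $(2+v)p$ is a density in $\cP_{3L}$ times a number in $[1,3]$. Apply Theorem \ref{thm:reg} with this density for $X_1$, and then with $p$. It follows that $\int v\zeta_Qp$ and $\int v\zeta_{Q'}p$ are the averages over $Q$ and $Q'$ of a single function with $C^{1/3}$ norm $\lesssim1$. Thus $\|\zeta_Q-\zeta_{Q'}\|_{L^1(p)}\lesssim\operatorname{diam}(Q\cup Q')^{1/3}$. Interpolate with \eqref{eq:cond} for $|T|=1$.
\end{proof}

We also use a known moment inequality. A symmetric kernel $u$ in $j$ variables is \emph{canonical} if its expectation in each variable vanishes. Let $U_j(u)$ be its average over the $j$-subsets of $Y_1,\dots,Y_m$. For a partition $\mathcal J$ of $\{1,\dots,j\}$, set
\[
\|u\|_{\mathcal J}=\sup\Big\{\E\Big[u\prod_{B\in\mathcal J}g_B(X_B)\Big]:\E g_B^2\le1\Big\}.
\]

\begin{lemma}[Adamczak, 2006; Theorem 2 in Adamczak and Lata\l a, 2008]\label{lem:ada}
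For bounded canonical $u$ and $q\ge2$,
\[
\|U_j(u)\|_{L^q}\le C_j\Big(m^{-j/2}\sum_{\mathcal J}q^{|\mathcal J|/2}\|u\|_{\mathcal J}
+q^j\sum_{\emptyset\ne T\subset\{1,\dots,j\}}m^{-(j+|T|)/2}\big\|\E[u^2\mid X_T]\big\|_\infty^{1/2}\Big).
\]
\end{lemma}
The cited theorem concerns averages over $j$ independent samples. The form above follows by splitting the data into $j$ blocks of size $\lfloor m/j\rfloor$ and averaging over permutations.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $h=R2^{-J}\ge R/N$. On $Q\in\cQ_J$, the Hoeffding decomposition reads
\[
\hat f-\E H_Q=\sum_{j=1}^n\binom njU_j(\pi_jH_Q),\qquad
\pi_jH_Q=\sum_{T\subset\{1,\dots,j\}}(-1)^{j-|T|}\E[H_Q\mid X_T].
\]

\paragraph{Step 1 (The linear term).}
Let $\mathbb G_mv=m^{-1/2}\sum_i(v(Y_i)-\E v(Y_i))$. Put $W_l(z)=\mathbb G_m\zeta_Q$ for $z\in Q\in\cQ_l$. The term $j=1$ equals $\sqrt{n/N}\,W_J$. Apply Bernstein's inequality to the at most $4^l$ differences between a cell and its parent. Lemma \ref{lem:cond} gives
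\[
\E\|W_l-W_{l-1}\|_\infty\lesssim2^{-l/6}\sqrt l+l/\sqrt m.
\]
Hence, for $l\le J$,
\begin{equation}\label{eq:chain}
\E\|W_J-W_l\|_\infty\lesssim2^{-l/7}+J^2/\sqrt m.
\end{equation}
Taking $l=0$ shows that the linear term is $\lesssim N^{-1/2}$ in expected supremum norm.

\paragraph{Step 2 (Higher-order terms).}
Let $2\le j\le\min(5,n)$ and $u=\pi_jH_Q$. By \eqref{eq:cond} and independence, $\E[|u|\mid X_T]\lesssim h^{-\max(|T|-1,0)}$. Therefore
\[
\E u^2\lesssim h^{1-j},\qquad\E[u^2\mid X_T]\lesssim h^{2-j-|T|}\quad(T\ne\emptyset).
\]
If $\mathcal J$ has at least two blocks, merge them into two, of sizes $i$ and $j-i$. This can only increase the norm, and the Schur test gives $\|u\|_{\mathcal J}\lesssim(h^{1-i}h^{1-j+i})^{1/2}=h^{1-j/2}$. Since $mh\ge R$, Lemma \ref{lem:ada} yields
\[
\|U_j(u)\|_{L^q}\lesssim\frac{\sqrt q}{m\sqrt h}+\frac{q^5}m.
\]
With $q=2J+2$, this also bounds the expected maximum over the at most $4^J$ cells.

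For the terms $j\ge6$, use their orthogonality, the identity $\sum_j\binom nj\E(\pi_jH_Q)^2=\operatorname{Var}H_Q$, and $\binom nj/\binom mj\le N^{-j}$. Their sum has variance at most $N^{-6}\operatorname{Var}H_Q\lesssim N^{-6}h^{-2}$. Summed over the cells, these variances are $\lesssim N^{-2}$. Altogether,
\begin{equation}\label{eq:rem}
\E\big\|\hat f-\E\hat f-\sqrt{n/N}\,W_J\big\|_\infty\lesssim\frac{\sqrt{\log N}}{N\sqrt h}+\frac{(\log N)^5}N.
\end{equation}

\paragraph{Step 3 (Bias and limit).}
The function $\E\hat f$ is the Haar projection of $f_p$. For $d=2$, the bias is $\lesssim\sqrt h$ by Theorem \ref{thm:plane}. Both this and \eqref{eq:rem} are $\lesssim N^{-1/2}(\log N)^{1/4}$. For $d\ge3$, the bias is $\lesssim h^{9/10}\lesssim N^{-3/5}$ by Theorem \ref{thm:reg}, and so is \eqref{eq:rem}. This proves the risk bounds.

It remains to find the limit of $W_J$. For fixed $l$, the multivariate central limit theorem shows that $W_l$ converges to the step function with values $\mathbb G\zeta_Q$, where $\mathbb G$ is the Brownian bridge indexed by $L^2(p)$. By the Gaussian maximal inequality, consecutive such functions are at expected uniform distance $\lesssim2^{-l/6}\sqrt l$. They therefore converge uniformly to $z\mapsto\mathbb G\zeta_z$, which has a continuous version by Lemma \ref{lem:cond} and Kolmogorov's criterion. Let $N\to\infty$ and then $l\to\infty$ in \eqref{eq:chain} to conclude.
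\end{proof}

\paragraph{Sparse Estimator from Diagrams.}
When only the diagrams are available, the mixed regularity in Theorem \ref{thm:plane} allows us to replace small squares by a few thin rectangles. We use the combination formula of Smolyak (1963).

\begin{corollary}[Estimation from planar diagrams]\label{cor:sparse}
For $d=2$, we have $\Rd\lesssim N^{-1/4}(\log N)^2$.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:plane} with $R+1$, and extend $f=f_p$ by zero to $s<0$. For $(s,t)\in\Delta$ and $i,j\ge0$, let $a_{ij}$ be the average of $f$ over $(s-2^{-i},s]\times(t,t+2^{-j}]$. Set $a_{-1,j}=a_{i,-1}=0$ and
\[
b_{ij}=a_{ij}-a_{i-1,j}-a_{i,j-1}+a_{i-1,j-1}.
\]
Writing $a_{ij}=\int_{[0,1]^2}f(s-2^{-i}u,t+2^{-j}v)\,du\,dv$ shows that $|b_{ij}|\lesssim(1+i+j)2^{-(i+j)/2}$. Hence $f(s,t)=\sum b_{ij}$, and for $J\ge1$ the partial sum
\[
\sum_{i+j\le J}b_{ij}=\sum_{i+j=J}a_{ij}-\sum_{i+j=J-1}a_{ij}
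\]
approximates it with error $\lesssim J^22^{-J/2}$.

Estimate each $a_{ij}$ on the right by the mean number of diagram points in its rectangle, divided by the area. This is a mean of $N$ independent variables whose size and variance are $\lesssim2^J$. Do this on a grid of spacing $R2^{-J}$ in $\Delta$, and use the nearest grid point elsewhere. With $J=\lceil\frac12\log_2N\rceil$, Bernstein's inequality bounds the risk by $\lesssim J^22^{-J/2}+J\sqrt{J2^J/N}\lesssim N^{-1/4}(\log N)^2$.
\end{proof}

\subsection{Lower Bounds}
In this subsection, constants may depend on $d,k,n,L,R$ in any way, and $N$ is large.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(i)] For all $d\ge2$, $\Rp\ge cN^{-1/2}$.
\item[(ii)] For $d=2$, $\Rp\ge cN^{-1/2}(\log N)^{1/4}$.
\item[(iii)] For all $d\ge2$, $\Rd\ge c(\log N/N)^{\gamma/d}$. This holds even for estimators that see every cloud in full, up to a separate translation of each.
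\end{itemize}
\end{theorem}

For (ii) and (iii), we perturb the uniform density by fine-scale noise that is weakly correlated at one hidden distance $r$. The correlation changes $f_p$ near the line $s=r$, but the data do not reveal $r$.

\begin{proof}
By dilating space, which changes $R$, we may assume $L=3$. Let $p_0$ be uniform on $[0,1]^d$. Just below its diameter, the Rips complex of a regular $(2k+2)$-gon is the boundary of a cross-polytope, which is a $k$-sphere. Take a small such polygon inside the cube and put the other points near one vertex. By (P2), $f_{p_0}$ is not identically zero. By continuity, there is a nondegenerate compact interval $\mathcal I\subset(0,R)$ such that
\begin{equation}\label{eq:pos}
\int_s^Rf_{p_0}(s,t)\,dt\ge c\qquad\text{for $s$ in a neighborhood of }\mathcal I.
\end{equation}

For (i), let $p_1$ be uniform on a cube so large that $\int_\Delta f_{p_1}<\int_\Delta f_{p_0}$, and put $p_u=(1-u)p_0+up_1$. The polynomial $u\mapsto\int_\Delta f_{p_u}$ has nonzero derivative at some $u\in(0,1)$. At that point, $\chi^2(p_{u+\eta}\|p_u)\le C\eta^2$. Le Cam's two-point method with $\eta=cN^{-1/2}$ proves (i).

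\paragraph{Step 1 (The priors).}
Let $\psi$ be the $d$th derivative of a nonzero smooth function supported in $[-1,1]$. For small $h$ and $r\in\mathcal I$, set $\Psi_r(z)=\psi((|z|-r)/h)$. Then
\begin{equation}\label{eq:Psi}
\|\widehat\Psi_r\|_\infty\le Ch^{\gamma+1}.
\end{equation}
For $|\xi|\ge1/h$, this follows from polar coordinates and the decay for spheres. For $|\xi|<1/h$, integrating by parts $d$ times in the radius gives $Ch^{d+1}(1+|\xi|)^{d-\gamma}\le Ch^{\gamma+1}$.

Divide $[0,1]^d$ into equal cubes of side $\delta\in[\kappa h/2,\kappa h]$, where the constant $\kappa\le1/(2\sqrt d)$ is chosen in Step 2. Write $[x]$ for the cube containing $x$. Let $\bar\Psi_r$ be the matrix of averages of $\Psi_r(x-y)$ over pairs of cubes. Its diagonal vanishes. Since $\delta^d\bar\Psi_r$ is a compression of convolution by $\Psi_r$, \eqref{eq:Psi} gives $\|\bar\Psi_r\|_{\mathrm{op}}\le C_\kappa h^{-\gamma}$. For a small constant $a=a(\kappa)>0$, the matrix
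\[
\Sigma_r=\mathrm{Id}+ah^\gamma\bar\Psi_r
\]
therefore has spectrum in $[1/2,3/2]$. Under $\E_r$, let $G$ be a centered Gaussian vector with this covariance; under $\E_*$, let its covariance be $\mathrm{Id}$. On the unit cube, define
\[
g(x)=1+\tfrac12\sin G_{[x]},\qquad Z_G=\int g,\qquad p_G=g/Z_G\in\cP_3.
\]
Let $r$ range over a grid $\Gamma\subset\mathcal I$ of spacing $4h$, so that $|\Gamma|\asymp1/h$.

For $e=\{i,j\}$, put $\varrho_e(x)=ah^\gamma\bar\Psi_r([x_i],[x_j])$. This is $O(h^\gamma)$, and it vanishes unless $||x_e|-r|\le2h$. Put $\Pi(x)=\prod_{i\le n}g(x_i)$. The expectation of this trigonometric polynomial is a smooth function of the covariances of the $G_{[x_i]}$. Thus $|\E_r\Pi-\E_*\Pi|\le C\sum_e|\varrho_e|$. If the cubes $[x_i]$ are distinct, Taylor expansion gives the more precise formulas
\begin{equation}\label{eq:taylor}
\E_*\Pi=1,\qquad\E_r\Pi=1+\frac1{4\mathrm e}\sum_e\varrho_e+O\Big(\sum_e\varrho_e^2\Big).
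\end{equation}
The coefficient is $(\frac12\E\cos G_{[x]})^2$.

\paragraph{Step 2 (The density reveals $r$).}
Define
\[
T_r(f)=h^{-1}\int_\Delta\psi\Big(\frac{s-r}h\Big)f(s,t)\,ds\,dt,\qquad\text{so that }|T_r(f)|\le C\|f\|_\infty.
\]
Let $b_e(x)\in[0,M]$ count the points of $D(x)$ in $\Delta$ with birth time $|x_e|$. Then $T_r(f_{p_G})=Z_G^{-n}\widetilde T_r$, where
\[
\widetilde T_r=h^{-1}\sum_e\int_{[0,1]^{dn}}\Psi_r(x_e)b_e(x)\Pi(x)\,dx.
\]
Insert \eqref{eq:taylor} into $\E_r\widetilde T_{r'}-\E_*\widetilde T_{r'}$. In the summand for $e$, the terms involving $\varrho_{e'}$ with $e'\ne e$ confine two distinct edges to annuli, a set of volume $O(h^2)$. They contribute $O(h^{\gamma+1})$. Configurations with a repeated cube contribute $O(h^{\gamma+d})$, and $\varrho_e^2$ contributes $O(h^{2\gamma})$. Hence, uniformly in $r,r'\in\Gamma$,
\[
\E_r\widetilde T_{r'}-\E_*\widetilde T_{r'}=\frac1{4\mathrm eh}\sum_e\int\Psi_{r'}(x_e)\varrho_e(x)b_e(x)\,dx+o(h^\gamma).
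\]
For $r'\ne r$, the integrals vanish because the supports are disjoint. For $r'=r$, we use $|\bar\Psi_r([x_i],[x_j])-\Psi_r(x_e)|\le C\kappa$. The main term is at least
\[
\frac{ah^\gamma}{4\mathrm e}\Big(h^{-1}\int_\Delta\psi^2\Big(\frac{s-r}h\Big)f_{p_0}(s,t)\,ds\,dt-C\kappa\Big).
\]
By \eqref{eq:pos}, a small fixed $\kappa$ makes this at least $5c_0h^\gamma$ for some $c_0>0$.

Each partial derivative of $\widetilde T_{r'}$ with respect to $G$ is $O(\delta^d)$. Indeed, it confines one point to a small cube, and integrating over a different endpoint of $e$ cancels the factor $h^{-1}$. Thus $\widetilde T_{r'}$ is bounded and $O(h^{d/2})$-Lipschitz in $G$. The same is true of $Z_G$, which has mean $1$. Since $d/2=\gamma+1/2$, Gaussian concentration bounds the probability of a deviation $h^{\gamma+1/4}$ from the mean by $2\exp(-ch^{-1/2})$. So under prior $r$, with probability $1-o(1)$,
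\begin{equation}\label{eq:sepn}
T_r(f_{p_G})-\E_*\widetilde T_r\ge4c_0h^\gamma,\qquad
\max_{r'\ne r}\big|T_{r'}(f_{p_G})-\E_*\widetilde T_{r'}\big|\le c_0h^\gamma.
\end{equation}
On this event, any estimate $\hat f$ with uniform error below a small multiple of $h^\gamma$ identifies $r$ as the maximizer of $T_{r'}(\hat f)-\E_*\widetilde T_{r'}$.

We now use Fano's inequality (Tsybakov, 2009). If the laws of the data under all priors $r\in\Gamma$ have Kullback--Leibler divergence at most $\frac14\log|\Gamma|$ from a common law, then every rule misidentifies a uniformly chosen $r$ with probability at least $1/2$. By \eqref{eq:sepn}, the minimax risk is then at least $ch^\gamma$.

\paragraph{Step 3 (Information in the points).}
Consider an experiment that reveals $6m$ independent uniform points of the cube, together with the values of $G$ on their small cubes. Accept each point $y$ with probability $\frac23g(y)\ge\frac13$. With probability $1-o(1)$, this produces $m$ independent draws from $p_G$. It thus suffices to apply Fano's inequality to this experiment.

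Given the set $S$ of visited cubes, the divergence between prior $r$ and prior $*$ is
\[
\tfrac12\sum_\lambda(\lambda-1-\log\lambda)\le\|(\Sigma_r-\mathrm{Id})_{S\times S}\|_{\mathrm F}^2,
\]
where $\lambda$ ranges over the eigenvalues of $(\Sigma_r)_{S\times S}$. The expectation of the right side is at most $Cm^2h^{2\gamma+1}\le CN^2h^d$. For $d=2$, choose $h=c\sqrt{\log N}/N$ with $c$ small. Step 2 gives (ii).

\paragraph{Step 4 (Information in the diagrams).}
A cloud up to translation is described by $u=(0,x_2-x_1,\dots,x_n-x_1)$, and its diagram is a function of $u$. Let $P_G$ and $P_0$ be the laws of $u$ under $p_G$ and $p_0$. Put
\[
A_u=\{y:y+u_i\in[0,1]^d\text{ for all }i\}.
\]
The law $P_0$ has density $|A_u|$, which has bounded support, and
\[
\frac{dP_G}{dP_0}(u)=Z_G^{-n}\bar\Pi(u),\qquad\bar\Pi(u)=\frac1{|A_u|}\int_{A_u}\Pi(y+u_1,\dots,y+u_n)\,dy.
\]
The derivative of $\bar\Pi(u)$ in the coordinate of $G$ belonging to a cube $B$ is at most $C\sum_i|B\cap(A_u+u_i)|/|A_u|$ in absolute value. The squares of these bounds sum to at most $C\delta^d/|A_u|$. The Gaussian Poincar\'e inequality therefore gives
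\[
\int\operatorname{Var}_r(\bar\Pi)\,dP_0\le Ch^d.
\]
Configurations with a repeated cube have volume $O(h^d)$. By Jensen's inequality and \eqref{eq:taylor},
\[
\int(\E_r\bar\Pi-1)^2\,dP_0\le\int(\E_r\Pi-1)^2\,dx\le C(h^{2\gamma+1}+h^d)\le Ch^d.
\]
Also $\E_r(Z_G-1)^2\le Ch^d$ and $Z_G\in[1/2,3/2]$. Together these give $\E_r\chi^2(P_G\|P_0)\le Ch^d$. By convexity,
\[
\mathrm{KL}\big(\E_rP_G^{\otimes N}\,\big\|\,P_0^{\otimes N}\big)\le N\,\E_r\chi^2(P_G\|P_0)\le CNh^d.
\]
Choose $h=c(\log N/N)^{1/d}$ with $c$ small. Step 2 gives (iii).
\end{proof}

\begin{remark}[Sharpness of the regularity threshold]\label{rem:sharp}
Suppose that $\|f_p\|_{C^\theta(\Delta)}$ were bounded over $\cP_L$ for some $\theta\in(\gamma,d)$. The vanishing moments of $\psi$ would give $T_r(f_p)=O(h^\theta)$ uniformly in $p$. But \eqref{eq:sepn}, applied to two different priors, gives two densities for which $T_r$ differs by at least $3c_0h^\gamma$. This is a contradiction as $h\to0$.
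\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{Noisy surfaces.}
Adding nondegenerate Gaussian noise to any distribution produces a bounded density. The noisy torus and double torus of H\"aberle, Bravi, and Monod (2023) therefore fall under Theorem \ref{thm:upper} with $d=3$. On every bounded window, their persistence densities can be estimated uniformly at rate $N^{-1/2}$, with a Gaussian limit.

\paragraph{Clustered process.}
In their third example, the points are independent planar Gaussians given random cluster centers. Theorem \ref{thm:reg} applies conditionally, with a bound independent of the centers. The persistence density is thus locally H\"older of every order below $1/2$. Pooling does not apply, since the centers change from cloud to cloud.

\paragraph{Four points with a smooth density.}
Smoothness of $p$ is not inherited to all orders. Take $n=4$, $k=1$, and $p$ smooth and compactly supported. A diagram point $(s,t)$ requires a quadrilateral with sides at most $s$ and diagonals at least $t$. The sum of the squared diagonals is at most the sum of the squared sides, so $t\le\sqrt2s$; see also G\'omez and M\'emoli (2024).

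Choose a square of side $r$ with vertices in $\{p>0\}$. By (P2), the $\varepsilon$-neighborhood of $(r,\sqrt2r)$ has expected mass at least $c\varepsilon^{4d}$. A $C^\ell$ density vanishing on $\{t>\sqrt2s\}$ would give it mass $O(\varepsilon^{\ell+2})$. Hence $f_p$ is not $C^{4d-1}$ near this point. The same argument applies to the uniform law on the round two-sphere. Thus Theorem 3.5 of Chazal and Divol (2019) does not hold as stated. Their existence theorem is unaffected.

\section{Discussion}\label{sec:disc}
For i.i.d.\ Euclidean clouds with a bounded sampling density, the persistence density can be estimated at the parametric rate, apart from a factor $(\log N)^{1/4}$ in the plane. The curvature of spheres supplies the necessary smoothness, and Haar wavelets suffice to exploit it. Slower rates become unavoidable once each cloud is summarized separately. By Theorem \ref{thm:lower}(iii), this applies to every translation-invariant summary, including the full distance matrix.

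Several questions remain open. For $d\ge3$, we have not determined the exact diagram risk. Our upper bounds are polynomial in $n$, but of high degree, so they do not describe the regime of a few very large clouds. The proofs also use the fact that Vietoris--Rips complexes are determined by pairwise distances, and \v Cech filtrations would require different estimates. Finally, we do not treat noiseless samples from submanifolds, or orbits of dynamical systems, whose points are dependent.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Adamczak, R.} 2006. Moment inequalities for $U$-statistics. \emph{Ann. Probab.}, \textbf{34}, 2288--2314.

\textsc{Adamczak, R., \& Lata\l a, R.} 2008. The LIL for canonical $U$-statistics. \emph{Ann. Probab.}, \textbf{36}, 1023--1058.

\textsc{Bickel, P. J., \& Ritov, Y.} 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, \textbf{50}, 381--393.

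\textsc{Boissonnat, J.-D., \& Pritam, S.} 2020. Edge collapse and persistence of flag complexes. \emph{Symposium on Computational Geometry}.

\textsc{Cao, Y., \& Monod, A.} 2022. Approximating persistent homology for large datasets. arXiv:2204.09155.

\textsc{Cattaneo, M. D., Feng, Y., \& Underwood, W. G.} 2022. Uniform inference for kernel density estimators with dyadic data. arXiv:2201.05967.

\textsc{Chazal, F., \& Divol, V.} 2019. The density of expected persistence diagrams and its kernel based estimation. \emph{J. Comput. Geom.}, \textbf{10}(2), 127--153.

\textsc{Chazal, F., Fasy, B. T., Lecci, F., Michel, B., Rinaldo, A., \& Wasserman, L.} 2015. Subsampling methods for persistent homology. \emph{International Conference on Machine Learning}.

\textsc{Cohen-Steiner, D., Edelsbrunner, H., \& Harer, J.} 2007. Stability of persistence diagrams. \emph{Discrete Comput. Geom.}, \textbf{37}, 103--120.

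\textsc{Divol, V., \& Lacombe, T.} 2021. Estimation and quantization of expected persistence diagrams. \emph{International Conference on Machine Learning}, 2760--2770.

\textsc{Falconer, K. J.} 1985. On the Hausdorff dimensions of distance sets. \emph{Mathematika}, \textbf{32}, 206--212.

\textsc{Frees, E. W.} 1994. Estimating densities of functions of observations. \emph{J. Amer. Statist. Assoc.}, \textbf{89}, 517--525.

\textsc{Gin\'e, E., \& Mason, D. M.} 2007. On local $U$-statistic processes and the estimation of densities of functions of several sample variables. \emph{Ann. Statist.}, \textbf{35}, 1105--1145.

\textsc{G\'omez, M., \& M\'emoli, F.} 2024. Curvature sets over persistence diagrams. \emph{Discrete Comput. Geom.}, \textbf{72}.

\textsc{H\"aberle, K., Bravi, B., \& Monod, A.} 2023. Wavelet-based density estimation for persistent homology. arXiv:2305.08999.

\textsc{Han, Y., Kim, I., \& Kim, J.} 2026. A two-sample test on weighted persistence intensity functions in topological data analysis. arXiv:2607.20893.

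\textsc{Mattila, P., \& Sj\"olin, P.} 1999. Regularity of distance measures and sets. \emph{Math. Nachr.}, \textbf{204}, 157--162.

\textsc{Pegoraro, M., \& Beraha, M.} 2026. Weighted persistence intensity regression. arXiv:2609.01387.

\textsc{Smolyak, S. A.} 1963. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Math. Dokl.}, \textbf{4}, 240--243.

\textsc{Stein, E. M.} 1993. \emph{Harmonic Analysis}. Princeton University Press.

\textsc{Tsybakov, A. B.} 2009. \emph{Introduction to Nonparametric Estimation}. Springer.

\textsc{Wu, W., Kim, J., \& Rinaldo, A.} 2023. On the estimation of persistence intensity functions and linear representations of persistence diagrams. arXiv:2310.11982.

\endgroup
\end{document}
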